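# Free from Return Coverage: Provable Trajectory Stitching via Backward Model-based Return-conditioned Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Return-conditioned supervised learning (RCSL) does not need Bellman completeness. However, its guarantees degrade with the probability that the behavior policy attains the target return. This probability can be exponentially small in the horizon in exactly the problems that call for trajectory stitching. We prove that a learned model removes this dependence, without any value function or completeness condition.

Consider a deterministic environment whose dynamics, behavior policy and return-conditioned policy are realizable. Under single-policy concentrability, our algorithm finds a near-optimal policy using polynomially many episodes, model calls and supervised optimization steps. This follows from an oracle inequality valid for every MDP and every finite policy class. The key step is that a greedily fitted mixture keeps a rare behavior within sampling range, however misspecified the rest of its training data is.

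Without a model, every algorithm needs exponentially many episodes. We also treat stochastic environments under all-policy concentrability: whenever ideal RCSL attains its target almost surely, one-step classification learns to attain it at polynomial cost.

## 1 Introduction

Offline reinforcement learning (RL) aims to assemble good behavior from pieces of mediocre trajectories. Dynamic programming (DP) does this once the data covers the state-action pairs of one good policy. Under function approximation, its standard guarantees require Bellman completeness, which can be lost by enlarging the function class.

RCSL instead fits the distribution of actions given the state and the future return (Chen et al., 2021). It needs only realizability. The price is *return coverage*: the target return must occur in the data with noticeable probability (Brandfonbrener et al., 2022). A task with $H$ independent binary choices can have perfect state-action coverage and return coverage $2^{-H}$.

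Zhou et al. (2024) asked whether one method can have both advantages. Their proposal, model-based RCSL (MBRCSL), rolls out a cloned behavior policy in a learned model and trains RCSL on the best rollouts. It works well in their experiments. However, it still waits for the behavior policy to produce a whole good trajectory, so the exponential cost moves from the dataset to the model. They give no guarantee for the method, and they leave stochastic environments open.

We therefore ask: *do the three components of MBRCSL, assumed only to be realizable, suffice for stitching at polynomial cost?*

We show that they do. Our algorithm, **Backward MBRCSL**, works from the last step to the first. At each step it samples continuations from logged states, resamples those that attain a target return, and fits a mixture of return-conditioned policies. The mixture need not be accurate. It only has to give the desired continuations an inverse-polynomial share of their true probability. Each fit restores this share to the same level, so losses add over the horizon instead of multiplying.

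Our contributions are:

1. We prove that, without a model, no algorithm can stitch efficiently from RCSL realizability and concentrability (Theorem 1).
2. We prove an oracle inequality for Backward MBRCSL (Theorem 2). In deterministic environments it gives near-optimality under single-policy concentrability, with no return coverage (Corollary 1).
3. We give a one-step variant for stochastic environments in which ideal RCSL attains its target (Theorem 3).

Both positive results allow the dynamics and the behavior policy to be learned. They hold even when the model's error rate is exponentially larger than the probability of the target return.

### 1.1 Related Work

**Return-conditioned supervised learning.** The bound of Brandfonbrener et al. (2022) scales as $C/\alpha$, where $C$ is concentrability and $\alpha$ is return coverage. Liu et al. (2025) obtain provable stitching by conditioning on the best in-distribution return. Their finite-sample bounds also depend on return coverage, and they need an estimate of that best return at each state. We remove the factor $1/\alpha$.

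The negative results of Zhou et al. (2024) concern particular RCSL architectures, whereas Theorem 1 covers all algorithms. Paster et al. (2022) show that even ideal RCSL can fail under stochastic transitions. Russo (2026) studies success conditioning as a policy improvement step.

**Model-based and value-based RL.** A realizable model and single-policy concentrability already give polynomial *sample* complexity, given an oracle that solves a max-min planning problem (Uehara & Sun, 2022). Our contribution is to carry out the planning, using polynomially many model calls and optimizations over explicit lists of examples. Other routes assume Bellman completeness (Xie et al., 2021), realizable values and density ratios (Zhan et al., 2022), or realizable values and a simulator (Mhammedi et al., 2024).

**Policy search with resets.** The classical algorithms require policy completeness (Kakade & Langford, 2002; Bagnell et al., 2003). Li (2026) gives an exponential lower bound for proper deterministic learners with exploratory resets when only an optimal policy is realizable. With a local simulator as well, Krishnamurthy et al. (2025) obtain polynomial bounds for block MDPs under pushforward concentrability. We need neither of these two conditions, because we compete with a different kind of policy.

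Backward curricula appear in Florensa et al. (2017) and Amani et al. (2025). Existing guarantees that avoid sequence-level coverage use linear structure (Foster et al., 2025), an approximate value function (Rohatgi et al., 2025), or compositional tasks (Rajaraman et al., 2026).

**Tools.** We use importance resampling (Rubin, 1988), adaptive mixture proposals (Cappé et al., 2008), greedy mixture estimation (Li & Barron, 1999) and logarithmic smoothing (Sakhi et al., 2024). The quantity we propagate is a version of the coverage profile of Chen et al. (2025).

Our treatment of model error draws on ensemble and adversarial pessimism (Kidambi et al., 2020; Rigter et al., 2022). Algorithm 2 is related to reliable learning (Kalai et al., 2012) and to learning from correct demonstrations (Joshi et al., 2025). Theorem 1 adapts the hidden-label constructions of Sekhari et al. (2021) and Jia et al. (2024).

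## 2 Preliminaries

**Finite-horizon MDPs.** The MDP has horizon $H$, a countable state space, $A\ge2$ actions, initial law $d_1$ and kernel $P(r,s'\mid s,a)$. Each state records its step. Rewards are nonnegative integers, and every episode has total reward at most $B$. The MDP is *deterministic* if every $P(\cdot\mid s,a)$ is a point mass. Its initial state may still be random.

**Offline data.** Episodes are drawn independently from a logging policy, which may depend on the history. Let $\mu_h$ be the law of $(s_h,a_h)$, and also of $s_h$. The *behavior policy* is $\beta(a\mid s)=\mu_h(s,a)/\mu_h(s)$, defined arbitrarily if $\mu_h(s)=0$. By induction on $h$, the Markov policy $\beta$ also has marginals $\mu_h$. It can produce stitched trajectories that the logging policy never produces.

**Suffixes.** Write $x=(s,g)$ for a state paired with an integer return-to-go. A *suffix* from step $h$ is
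$$z=(x_h,a_h,r_h,\dots,x_H,a_H,r_H,x_{H+1}),\qquad g_{k+1}=g_k-r_k .$$
It *hits* if $g_{H+1}=0$. We write $z_k$ for its part from step $k$ onward. For a return-conditioned policy $\pi(a\mid x)$, put
$$\pi(z)=\prod_{k\ge h}\pi(a_k\mid x_k),\qquad P(z)=\prod_{k\ge h}P(r_k,s_{k+1}\mid s_k,a_k),$$
and define $\beta(z)$ in the same way. Empty products equal $1$.

**Evaluation.** As usual in RCSL, a target $f(s_1)\in\{0,\dots,B\}$ is supplied, and episodes start from $x_1=(s_1,f(s_1))$. Let $\mathrm{Hit}(\pi)$ be the probability that the episode hits, $J(\pi)$ its expected return, and $d_h^\pi$ its marginals. Then
$$J(\pi)\ge \mathbb E f(s_1)-B\,(1-\mathrm{Hit}(\pi)).\tag{1}$$
We write $V^*$ for the optimal value function and $J^*=\mathbb E V^*(s_1)$. A policy is *$C$-covered* if $d_h^\pi(s,a)\le C\mu_h(s,a)$ for all $h,s,a$.

### 2.1 Return-Conditioned Supervised Learning

Let $p(x)$ be the probability that $\beta$ hits from $x$. Let $p(x,a)$ be the same probability when the first action is $a$. Wherever $p(x)>0$, the *ideal RCSL policy* is
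$$\rho(a\mid x)=\beta(a\mid s)\,\frac{p(x,a)}{p(x)}.$$
This is the policy that RCSL learns from infinitely many rollouts of $\beta$.

### 2.2 Realizability and Optimization Oracles

The learner has a finite class $\Pi$ of return-conditioned policies. It may also have a finite class $\mathcal M$ of models $M=(\beta_M,P_M)$. Policies and models can be sampled from and evaluated.

**Assumption 1 (Model realizability).** $M^*=(\beta,P)\in\mathcal M$.

**Assumption 2 (RCSL realizability).** Some $\pi_\rho\in\Pi$ agrees with $\rho$ at every $x=(s,g)$ with $\mu_h(s)>0$ and $p(x)>0$.

Both assumptions survive any enlargement of the classes. Our main algorithm trains policies only through likelihood maximization with offsets $b_i\ge0$:
$$\mathrm{Fit}\big(\{(z_i,b_i)\}\big)\in\arg\max_{\pi\in\Pi}\sum_i\log\big(b_i+\pi(z_i)\big).$$
Zero offsets give ordinary RCSL. Positive offsets give the standard step of adding one component to a mixture.

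Models are trained by maximum likelihood and by one adversarial step, which selects a high-likelihood model that disputes as many listed transitions as possible (Section 4). None of these oracles performs a rollout or a Bellman backup.

## 3 Understanding What Return Conditioning Needs in Order to Stitch

### 3.1 Insight 1: Without a model, no algorithm can stitch efficiently

**Theorem 1.** *For every even $H\ge4$, there are a class $\Pi$ of size $2^{H/2}$ and a family of deterministic MDPs, with $A=2$ and $B=H/2+1$, such that:*

1. *the logging policy is uniform, and the target $f=V^*$ on initial states is the same throughout the family;*
2. *Assumption 2 holds, and every policy is $8H^2$-covered;*
3. *every algorithm given at most $2^{H/2-2}$ episodes has expected suboptimality at least $(H-2)/8$ on some member of the family.*

**Proof idea.** The first half of the episode is a combination lock whose progress is hidden. That progress is paid out only if action $1$ is played throughout the second half. Other episodes enter partway through and supply coverage. The payout is chosen so that $\rho$ is exactly representable at every return without decoding the hidden progress. The proof is in Appendix A.

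**Remark 1.** Rolling out $\beta$ in a perfect model from fresh initial states only produces more logged episodes. Theorem 1 therefore applies to that use of a model as well.

### 3.2 Insight 2: With a model, return coverage is unnecessary

A policy that attains a rare return must depart from $\beta$. Indeed, under any $\pi$, the hitting episodes with $p(x_1)\pi(z)<\eta\beta(z)$ have total probability at most $\eta$. A likelihood ratio of order $1/p(x_1)$ is thus unavoidable. Our result charges only for the excess over this ratio.

**Definition 1.** An episode $z$ is *$(C,W)$-good for $\pi$* if:

1. it hits;
2. $d_h^\pi(s_h)\le C\mu_h(s_h)$ and $d_h^\pi(s_h,a_h)\le C\mu_h(s_h,a_h)$ for every $h$;
3. $p(x_1)\,\pi(z)\le W\beta(z)$.

Let $\mathrm{Good}_{C,W}(\pi)$ be the probability of such an episode under $\pi$.

**Theorem 2 (Main result).** *Consider any MDP satisfying Assumption 1, any finite $\Pi$, any $C,W\ge1$ and any $\varepsilon\in(0,1)$. Algorithm 1 outputs $\hat\pi\in\Pi$ with*
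$$\mathbb E\,\mathrm{Hit}(\hat\pi)\ \ge\ \max_{\pi\in\Pi}\mathrm{Good}_{C,W}(\pi)-\varepsilon .$$
*It calls* Fit $\tilde O(H^4(B+1)CW/\varepsilon^2)$ *times. Its numbers of episodes, model calls, oracle calls and other operations are all*
$$\mathrm{poly}\big(H,A,B,C,W,1/\varepsilon,\log|\Pi|,\log|\mathcal M|\big).$$

The bound depends neither on $p(x_1)$ nor on the number of states. The output policy runs without the model.

**Corollary 1 (Stitching).** *Suppose that the MDP is deterministic, Assumptions 1 and 2 hold, $p(x_1)>0$ almost surely, and $\rho$ is $C$-covered. Then Algorithm 1, run with $(2C,2)$ in place of $(C,W)$, achieves $\mathbb E\,\mathrm{Hit}(\hat\pi)\ge1-\varepsilon$. In particular, if $f=V^*$, then*
$$\mathbb E J(\hat\pi)\ge J^*-B\varepsilon .$$
*Without Assumption 2, suppose that some $\pi\in\Pi$ has an episode law within total variation $\eta$ of that of $\rho$. Then $\mathbb E\,\mathrm{Hit}(\hat\pi)\ge1-\varepsilon-(4H+2)\eta$.*

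**Remark 2.** In a deterministic MDP, the episode law of $\rho$ given $s_1$ is that of $\beta$ conditioned on hitting. Hence return coverage $p(x_1)\ge\alpha$ implies that $\rho$ is $(1/\alpha)$-covered. The converse fails exponentially: the MDPs of Theorem 1 have $\alpha=2^{-H}$ and $C=8H^2$.

**Remark 3.** If $\beta$ is known and a black-box simulator is available, model learning can be skipped. Theorem 2 then bounds the number of simulator calls, with $\Pi$ as the only function class.

**Proof idea.** Take an exact deterministic model, and suppose $\rho\in\Pi$. Assume that we have a sampler satisfying $q_{h+1}(z)\ge\rho(z)/(K+1)$ on most suffixes that $\rho$ produces from step $h+1$.

Prepending a uniform action costs a factor $A$. Importance resampling among $A(K+1)$ rollouts then gives each of these suffixes at least half of its probability under $\rho$. This works because $\rho(z)=\beta(z)/p(x)$ on hitting suffixes, and failing to find other hitting suffixes can only *reduce* the normalizer.

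Most resampled examples may have nothing to do with $\rho$. Even so, if a $\gamma$ fraction of them satisfy $\rho(z)>Q(z)$, adding $\rho$ to an unnormalized mixture $Q$ raises the average of $\log_2Q$ by $\gamma$. This average has range $\tilde O(H)$. Hence $K=\tilde O(H/\gamma)$ greedy additions restore the hypothesis at step $h$, *with the same $K$*. The fraction left out is transferred to $\rho$ by one use of concentrability. The proof is in Appendices B and C.

### 3.3 Insight 3: In stochastic environments, it suffices to learn which actions can succeed

On a hitting episode of a stochastic MDP with $\beta(z)P(z)>0$,
$$\frac{p(x_1)\rho(z)}{\beta(z)}=\prod_{h=1}^H\frac{p(x_h,a_h)}{p(x_{h+1})}.\tag{2}$$
Theorem 2 therefore tolerates any transition noise that leaves the chance of hitting unchanged. Other noise can make this product exponentially large. Under stronger coverage, we can dispense with $W$ altogether.

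**Theorem 3.** *Consider any MDP satisfying Assumptions 1 and 2. Suppose that every policy is $C$-covered and that $\mathrm{Hit}(\pi_\rho)=1$. For any $\varepsilon\in(0,1)$, Algorithm 2 outputs a return-conditioned policy with $\mathbb E\,\mathrm{Hit}(\hat\pi)\ge1-\varepsilon$. Its numbers of episodes, model calls, oracle calls and other operations are $\mathrm{poly}(H,A,B,C,1/\varepsilon,\log|\Pi|,\log|\mathcal M|)$. It optimizes over $\Pi$ only through one-step cost-sensitive classification.*

**Proof idea.** A hitting rollout certifies that its first action lies in the support of $\rho$, however poor the rollout policy was. Positive labels are therefore never wrong. We learn a small set of actions that contains all certified ones, and act within it. The proof is in Appendix D.

With a simulator, Algorithm 2 uses one rollout per sampled state. It thus runs in the exploratory reset model of Kakade & Langford (2002), without policy completeness.

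## 4 Backward Model-Based Return-Conditioned Supervised Learning

Numerical parameters are given in Appendix B. A *fresh* episode is a logged episode that has not been used before.

**Model learning.** Take one uniformly chosen transition from each of $N_0$ fresh episodes. Let $\hat M=(\hat\beta,\hat P)$ maximize
$$\sum_i\log\big[\beta_M(a_i\mid s_i)P_M(r_i,s_i'\mid s_i,a_i)\big].$$
Let $\widehat{\mathcal M}$ contain the models whose log-likelihood is within $2\ell$ of the maximum.

**Screening.** A small model error can create false successes that vastly outnumber the true ones. We remove them before training. Say that $M$ *vetoes* a transition if
$$\beta_M(a\mid s)\le e^{-\kappa}\hat\beta(a\mid s)\quad\text{or}\quad P_M(r,s'\mid s,a)\le e^{-\kappa}\hat P(r,s'\mid s,a).$$
Given a rollout distribution $\lambda$, the routine $\mathrm{Screen}(\lambda)$ draws $m'$ independent rollouts. It then selects $D$ models from $\widehat{\mathcal M}$ in turn. Each maximizes the number of newly vetoed transitions in these rollouts, counted with multiplicity. Until the next call to Screen, a rollout is *accepted* if none of these $D$ models vetoes any of its transitions.

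**Algorithm 1: Backward MBRCSL**

1. Learn $\hat M$ and $\widehat{\mathcal M}$. Set $Q_{H+1}=q_{H+1}=1$.
2. For $h=H,\dots,1$:
   - **Propose.** Let $q_h'$ play a uniform action and then follow $q_{h+1}$. To sample from $\lambda_h$, take $s_h$ from a fresh episode, draw $g_h$ uniformly from $\{0,\dots,B\}$, and roll out $q_h'$ in $\hat P$. Call $\mathrm{Screen}(\lambda_h)$.
   - **Resample.** Repeat $m$ times: draw one start as in $\lambda_h$, and $n$ independent rollouts from it. Give each the weight
     $$w(z)=\mathbf 1\{z\text{ hits and is accepted}\}\,\hat\beta(z)/q_h'(z).$$
     Keep one rollout with probability proportional to its weight, or none if all weights vanish.
   - **Fit.** Initialize $Q_h(z)=A^{-(H-h+1)}$. Repeat $K$ times: compute $\pi=\mathrm{Fit}(\{(z_i,Q_h(z_i))\})$ on the kept rollouts, and update $Q_h(z)\leftarrow Q_h(z)+\pi(z)$. Set $q_h=Q_h/(K+1)$.
3. To sample from $\lambda_0$, take $s_1$ from a fresh episode and roll out $q_1$ in $\hat P$ from $(s_1,f(s_1))$. Call $\mathrm{Screen}(\lambda_0)$. Draw $m_0$ new rollouts and keep those that hit and are accepted.
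4. Return $\hat\pi=\mathrm{Fit}(\{(z_i,R\,q_1(z_i))\})$ on these rollouts.

To run $q_h$, choose one of its $K+1$ components uniformly and follow it to the end of the episode.

**Algorithm 2: One-step variant**

1. Learn $\hat M$ and $\widehat{\mathcal M}$.
2. For $h=H,\dots,1$:
   - Define $\lambda_h$ as above, with $\hat\pi_{h+1},\dots,\hat\pi_H$ in place of $q_{h+1}$. Call $\mathrm{Screen}(\lambda_h)$.
   - Draw $m$ independent rollouts from $\lambda_h$. Record the start $x_i$, the first action $a_i$, and $y_i=\mathbf 1\{\text{hits and is accepted}\}$.
   - Initialize $S(x)$ to the full action set. Repeat $K$ times: among $\pi\in\Pi$ with $\pi(a_i\mid x_i)>0$ whenever $y_i=1$, minimize $\sum_i|S(x_i)\cap\operatorname{supp}\pi(\cdot\mid x_i)|$. Replace $S(x)$ by $S(x)\cap\operatorname{supp}\pi(\cdot\mid x)$. Skip the update if no $\pi$ is feasible.
   - Let $\hat\pi_h(x)$ be the first action in $S(x)$, or a fixed action if $S(x)$ is empty.

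The minimization is cost-sensitive classification for the classifiers $\mathbf 1\{\pi(a\mid x)>0\}$. A cost of $Am+1$ per violation enforces the constraints.

## 5 Conclusion

In deterministic environments, the components of MBRCSL suffice for polynomial-cost stitching under realizability and single-policy concentrability. The model cannot be dropped. This answers the central question of Zhou et al. (2024) in the setting of their theory.

Our answer for stochastic environments is partial. It covers moderate values of the ratio (2), and targets that ideal RCSL attains almost surely. It does not optimize expected return when ideal RCSL is itself suboptimal. Efficiency is relative to the stated oracles, and the polynomial exponents are large and unoptimized. Whether Corollary 1 can be achieved with zero offsets remains open.

## References

- Amani et al. (2025). RL for reasoning by adaptively revealing rationales. arXiv:2506.18110.
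- Bagnell, Kakade, Ng & Schneider (2003). Policy search by dynamic programming. NeurIPS.
- Brandfonbrener et al. (2022). When does return-conditioned supervised learning work for offline reinforcement learning? NeurIPS.
- Cappé et al. (2008). Adaptive importance sampling in general mixture classes. *Statistics and Computing*.
- F. Chen et al. (2025). The coverage principle: How pre-training enables post-training. Preprint.
- L. Chen et al. (2021). Decision transformer: Reinforcement learning via sequence modeling. NeurIPS.
- Florensa et al. (2017). Reverse curriculum generation for reinforcement learning. CoRL.
- Foster, Mhammedi & Rohatgi (2025). Is a good foundation necessary for efficient reinforcement learning? COLT.
- Jia, Rakhlin, Sekhari & Wei (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. COLT.
- Joshi et al. (2025). Learning to answer from correct demonstrations. Preprint.
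- Kakade & Langford (2002). Approximately optimal approximate reinforcement learning. ICML.
- Kalai, Kanade & Mansour (2012). Reliable agnostic learning. *JCSS*.
- Kidambi et al. (2020). MOReL: Model-based offline reinforcement learning. NeurIPS.
- Krishnamurthy, Li & Sekhari (2025). The role of environment access in agnostic reinforcement learning. COLT.
- G. Li (2026). The sample complexity of policy learning with μ-resets. arXiv:2608.07772.
- J. Li & Barron (1999). Mixture density estimation. NeurIPS.
- Liu et al. (2025). How to provably improve return conditioned supervised learning? arXiv:2506.08463.
- Mhammedi, Foster & Rakhlin (2024). The power of resets in online reinforcement learning. NeurIPS.
- Paster, McIlraith & Ba (2022). You can't count on luck. NeurIPS.
- Rajaraman et al. (2026). Learning to reason with curriculum II: Compositional generalization. arXiv:2606.27721.
- Rigter, Lacerda & Hawes (2022). RAMBO-RL: Robust adversarial model-based offline reinforcement learning. NeurIPS.
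- Rohatgi et al. (2025). Taming imperfect process verifiers. arXiv:2510.03149.
- Rubin (1988). Using the SIR algorithm to simulate posterior distributions. *Bayesian Statistics 3*.
- Russo (2026). Success conditioning as policy improvement. arXiv:2601.18175.
- Sakhi, Aouali, Alquier & Chopin (2024). Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. NeurIPS.
- Sekhari et al. (2021). Agnostic reinforcement learning with low-rank MDPs and rich observations. NeurIPS.
- Uehara & Sun (2022). Pessimistic model-based offline reinforcement learning under partial coverage. ICLR.
- Xie et al. (2021). Bellman-consistent pessimism for offline reinforcement learning. NeurIPS.
- Zhan et al. (2022). Offline reinforcement learning with realizability and single-policy concentrability. COLT.
- Zhou, Zhu, Zhou, Cui, Gupta & Du (2024). Free from Bellman completeness: Trajectory stitching via model-based return-conditioned supervised learning. ICLR.

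## Appendix A: Proof of Theorem 1

**Construction of MDPs.** Let $H=2L$ and $U=4^L$. An instance is specified by $\theta\in\{0,1\}^L$ and by permutations $\sigma_{u,h}$ of $\{0,\dots,L\}$, for $u\in[U]$ and $h\in[H]$. Each episode has a uniform context $u$, which never changes.

An *active* state has a counter $j$ and a flag $c$. It is displayed as $(u,h,\sigma_{u,h}(j),c)$. The pair $(j,c)$ ranges over
$$Y_h=\begin{cases}\{0,\dots,h-1\}\times\{1\},&h\le L+1,\\ \{0,\dots,L\}\times\{0,1\},&h>L+1.\end{cases}$$
An action $a\in\{0,1\}$ has the following effect.

- At step $h\le L$, the counter increases by one if $j=h-1$ and $a=\theta_h$. Otherwise it is unchanged.
- At step $h>L$, the counter is unchanged and $c$ becomes $ca$.
- The reward at step $H$ is $(j+1)ca$. All other rewards are zero.

With probability $1/2$, the episode starts active at $(j,c)=(0,1)$. Otherwise, draw $t$ uniformly from $\{2,\dots,H\}$ and $y$ uniformly from $Y_t$. The episode then passes through *waiting* states $(u,h,t,y)$, regardless of the actions, and becomes active at $y$ at step $t$.

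**Target.** An active start has optimal return $L+1$. A waiting start with $y=(j,c)$ has optimal return $L+1$ if $t\le L+1$ and $j=t-1$, and $c(j+1)$ otherwise. None of these values depends on $\theta$ or $\sigma$.

**Coverage.** Initial and waiting states have policy-independent probabilities. Any other state at a step $h\le H$ has probability at most $1/U$ under any policy. Since $|Y_h|\le2H$, the waiting episodes give it logging probability at least $1/(4H^2U)$. Uniform actions cost a further factor $2$, which gives $C=8H^2$.

**Realizability.** At an active state with $h\le L$, let $\pi_\theta$ play uniformly if $g<h$, play $1-\theta_h$ if $g=h$, and play $\theta_h$ if $g>h$. We check that this equals $\rho$ whenever $p(x)>0$.

- If $g=0$, both actions hit with probability $1-2^{-L}$.
- If $1\le g<h$, then $j=g-1<h-1$. The counter is frozen, so the action is irrelevant.
- If $g\ge h$, then $j=h-1$. The counter must stop now if $g=h$, and must advance if $g>h$.

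At waiting states and at states with $c=0$, the policy $\rho$ is uniform. For $h>L$ and $c=1$, it plays $1$ if $g\ge1$. If $g=0$, it plays $0$ with probability $\tfrac12/(1-2^{-(H-h+1)})$. Define $\pi_\theta$ by these rules at those states. No rule uses $j$ or $\sigma$, so $\Pi=\{\pi_\theta\}$ satisfies Assumption 2.

**Analysis of algorithms.** Draw $\theta$ and all permutations independently and uniformly. Consider $N\le2^{L-2}$ logged episodes and one test episode. Let $E$ be the event that:

- the $N+1$ contexts are distinct;
- no logged episode plays $1$ throughout its second half;
- the test episode starts active.

This event is independent of $(\theta,\sigma)$, and
$$\Pr(E)\ge\tfrac12\left(1-N^2/U-N2^{-L}\right)\ge\tfrac14 .$$

On $E$, a logged episode that is active by step $L+1$ earns zero. The reward of any other logged episode depends only on $t$, $y$ and its actions. Each permutation is evaluated at most once, so all displayed labels are independent and uniform given $\theta$. This includes the labels in the test episode.

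Consequently, given $E$, the first $L$ test actions are independent of $\theta$. The counter reaches $k$ with probability $2^{-k}$, so the expected test return is at most $2$, against an optimum of $L+1$. Off $E$, the return never exceeds $V^*(s_1)$. The average suboptimality is therefore at least $(L-1)/4=(H-2)/8$, and some instance attains this bound. ∎

## Appendix B: Supplementary Results for Section 4

### B.1 Parameters

Let $\delta=\varepsilon/(16H)$, $\kappa=\delta/H$ and $\ell=\log(|\mathcal M|/\delta)$.

For Algorithm 1, let $\gamma=\delta^2/(8C(B+1)W)$. Let $K$ be the least positive integer with $\gamma K\ge H\log_2A+\log_2(K+1)$. Set
$$n=A(K+1),\qquad R=\frac{K+1}{\delta},\qquad m_0=\left\lceil\frac{K+1}{\delta^3}\log\frac{|\Pi|}{\delta}\right\rceil .$$

For Algorithm 2, let $\gamma=\delta/(4C(B+1)A)$, $K=\lceil A/\gamma\rceil$, $n=1$ and $m_0=0$.

For both algorithms, set
$$m=\left\lceil\frac4\gamma\log\frac{|\Pi|^K}{\delta}\right\rceil,\qquad T=Hmn+m_0,\qquad D=\left\lceil\frac{2HT}{\delta}\right\rceil,$$
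$$m'=\left\lceil4D\log\frac{|\mathcal M|^D}{\delta}\right\rceil,\qquad N_0=\left\lceil\ell\left(\frac{144\,CH^2D}{\kappa\delta}\right)^2\right\rceil .$$
Here $T$ counts the *training rollouts*, which are those drawn outside Screen. All of these quantities are polynomial in the stated parameters. Algorithm 1 calls Fit $HK+1$ times. This proves the complexity claims.

### B.2 Two standard estimates

**Lemma 1.** *Let $\mathcal F$ be a finite family of events, and take at least $(4/\eta)\log(|\mathcal F|/\delta)$ i.i.d. samples. With probability at least $1-\delta$, every event in $\mathcal F$ with empirical frequency at most $\eta$ has probability at most $2\eta$.*

*Proof.* By the multiplicative Chernoff bound, an event of probability above $2\eta$ has frequency at most $\eta$ in $k$ samples with probability at most $e^{-k\eta/4}$. Take a union bound. ∎

Let $\bar\mu$ be the law of a transition used for model learning. Let $\Delta_M$ be the total variation distance between $\bar\mu$ and $\bar\mu(s)\beta_M(a\mid s)P_M(r,s'\mid s,a)$.

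**Lemma 2.** *With probability at least $1-\delta$, we have $M^*\in\widehat{\mathcal M}$, and $\Delta_M\le2\sqrt{\ell/N_0}$ for all $M\in\widehat{\mathcal M}$.*

*Proof.* Let $\Lambda_M$ be the log-likelihood ratio of $M$ to $M^*$ on the sample. Let $b_M$ be the Hellinger affinity of the two transition laws, so that $\mathbb E e^{\Lambda_M/2}=b_M^{N_0}$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$\Lambda_M/2\le\ell-N_0(1-b_M)\qquad\text{for all }M.$$
Thus $\max_M\Lambda_M\le2\ell$, which gives $M^*\in\widehat{\mathcal M}$. Every $M\in\widehat{\mathcal M}$ has $\Lambda_M\ge-2\ell$, and hence $1-b_M\le2\ell/N_0$. Finally, $\Delta_M\le\sqrt{2(1-b_M)}$. ∎

From now on, fix an outcome of model learning that satisfies Lemma 2.

### B.3 Screening removes false successes

Define the *ideal run* of either algorithm by adding $M^*$ to the vetoing models after each call to Screen.

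**Lemma 3.** *The actual and ideal runs can be coupled so that their outputs agree with probability at least $1-(H+2)\delta$.*

*Proof.* Call a rollout *false* if the $D$ selected models accept it but $M^*$ vetoes one of its transitions.

In one call to Screen, suppose that $k$ sampled transitions are vetoed by $M^*$ and by no selected model. Since $M^*$ was always available, each greedy choice newly vetoed at least $k$ transitions. Hence $Dk\le Hm'$, and false rollouts have empirical frequency at most $H/D$.

Apply Lemma 1 to the $|\mathcal M|^D$ possible selections, conditionally on the past. With probability at least $1-\delta$, a new rollout from the screened distribution is false with probability at most $2H/D$.

Use the same randomness for both runs. They agree until a training rollout is false. Each training rollout has the most recently screened distribution as its marginal law. So a false one occurs with probability at most $(H+1)\delta+2HT/D\le(H+2)\delta$. ∎

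Fix a realization of the ideal run. Call a transition *regular* if $\beta(a\mid s)P(r,s'\mid s,a)>0$ and
$$\left|\log\frac{\beta_M(a\mid s)}{\beta(a\mid s)}\right|<\frac\kappa2,\qquad\left|\log\frac{P_M(r,s'\mid s,a)}{P(r,s'\mid s,a)}\right|<\frac\kappa2$$
for $M=\hat M$ and for every model selected during the run. A suffix is regular if all of its transitions are.

**Lemma 4.** *Every realization of the ideal run has the following properties.*

*(a) An accepted suffix satisfies $\beta(z)P(z)>0$, $\hat\beta(z)\le e^\delta\beta(z)$ and $\hat P(z)\le e^\delta P(z)$.*

*(b) A regular suffix is accepted at every stage. It satisfies $\hat\beta(z)\ge e^{-\delta/2}\beta(z)$ and $\hat P(z)\ge e^{-\delta/2}P(z)$.*

*(c) Under any policy $\pi$ in the true MDP, the probability of an irregular transition from a pair with $d_h^\pi(s,a)\le C\mu_h(s,a)$ is at most $\delta$.*

*Proof.* (a) The model $M^*$ vetoes no transition of an accepted suffix. Multiply the resulting strict inequalities and use $H\kappa=\delta$.

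(b) On a regular transition, $\beta_M>e^{-\kappa/2}\beta>e^{-\kappa}\hat\beta$ for each selected model and for $M^*$. The same holds for $P_M$, so there is no veto. The lower bounds follow by multiplication.

(c) Marginalization gives $\mathbb E_{\bar\mu}|\beta_M/\beta-1|\le2\Delta_M$. The inequality
$$\beta|P_M-P|\le|\beta_MP_M-\beta P|+|\beta-\beta_M|P_M$$
gives $\mathbb E_{\bar\mu}|P_M/P-1|\le4\Delta_M$. Also, $|\log t|\ge\kappa/2$ implies $|t-1|\ge\kappa/4$. By Markov's inequality, one model violates regularity with $\bar\mu$-probability at most $24\Delta_M/\kappa$.

At most $(H+1)D+1\le3HD$ models are involved. Summing over steps, the probability in (c) is at most
$$CH\cdot3HD\cdot\frac{48\sqrt{\ell/N_0}}{\kappa}\le\delta.\qquad∎$$

## Appendix C: Proofs for Section 3.2

Throughout this appendix we analyze the ideal run. Fix a maximizer $\pi^\circ$ of $\mathrm{Good}_{C,W}$. Write $\mathbb P^\circ$ for its episode law in the true MDP, and $d_h^\circ$ for its marginals.

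### C.1 One backward step

**Lemma 5 (Resampling).** *Draw $n$ independent samples from $\lambda$. Let $w\ge0$ satisfy $\mathbb E_\lambda w\le\bar w$, where $\bar w>0$. Keep one sample with probability proportional to its weight, or none if all weights vanish. Then the kept sample equals $z$ with probability at least*
$$\tfrac12\min\{n\lambda(z),\ \lambda(z)w(z)/\bar w\}.$$

*Proof.* We may assume $w(z)>0$. Let $\Sigma$ be the sum of $n-1$ independent weights. By symmetry and Jensen's inequality, the probability is
$$n\lambda(z)\,\mathbb E\frac{w(z)}{w(z)+\Sigma}\ \ge\ \frac{n\lambda(z)w(z)}{w(z)+n\bar w}.$$
Bound the denominator by twice its larger term. ∎

Let $\nu_h(z)$ be the probability that one resampling trial at step $h$ keeps $z$, given the run up to and including $\mathrm{Screen}(\lambda_h)$. This probability includes the random choice of the start.

**Lemma 6 (Domination).** *Let $z$ be a regular hitting suffix from $x=(s,g)$ at step $h$. Suppose that*
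$$d_h^\circ(s)\le C\mu_h(s),\qquad p(x)\pi^\circ(z)\le\frac W\delta\,\beta(z),\qquad\pi^\circ(z_{h+1})\le Q_{h+1}(z_{h+1}).$$
*Then*
$$\mathbb P^\circ(\text{the suffix from step }h\text{ is }z)\ \le\ \frac{4C(B+1)W}{\delta}\,\nu_h(z).$$

*Proof.* Assume that the left side is positive. Then $0\le g\le B$, because $z$ hits. Also $p(x)>0$, because $z$ is regular and hits.

Given $x$, the proposal law is $\lambda(z')=q_h'(z')\hat P(z')$. By Lemma 4(a), the mean weight is
$$\sum_{z'\text{ hits, accepted}}\hat\beta(z')\hat P(z')\le e^{2\delta}p(x)=:\bar w .$$
We have $q_h'(z)=q_{h+1}(z_{h+1})/A$ and $\pi^\circ(z)\le\pi^\circ(z_{h+1})$. Lemma 4(b) and the hypotheses therefore give
$$n\lambda(z)\ge Q_{h+1}(z_{h+1})\hat P(z)\ge e^{-\delta/2}\pi^\circ(z)P(z),$$
$$\frac{\lambda(z)w(z)}{\bar w}\ge e^{-3\delta}\,\frac{\beta(z)P(z)}{p(x)}\ge e^{-3\delta}\,\frac\delta W\,\pi^\circ(z)P(z).$$
The start $x$ is drawn with probability $\mu_h(s)/(B+1)$, and $e^{-3\delta}\ge1/2$. By Lemma 5,
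$$\nu_h(z)\ge\frac{\mu_h(s)}{B+1}\cdot\frac{\delta}{4W}\,\pi^\circ(z)P(z).$$
Finally, $\pi^\circ$ is Markov in $x$. The probability in the statement thus equals $\mathbb P^\circ(x_h=x)\pi^\circ(z)P(z)$, which is at most $C\mu_h(s)\pi^\circ(z)P(z)$. ∎

**Lemma 7 (Mixture fitting).** *For each $h$, with probability at least $1-\delta$,*
$$\nu_h\{z:\pi^\circ(z)>Q_h(z)\}\le2\gamma .$$

*Proof.* Let $Q^{(t)}$ be the sum after $t$ additions. Put $\Phi_t=\sum_i\log_2Q^{(t)}(z_i)$, summed over the at most $m$ kept rollouts. Let $k$ of these satisfy $\pi^\circ(z_i)>Q^{(K)}(z_i)$.

The oracle could always have chosen $\pi^\circ$, and $Q^{(t-1)}\le Q^{(K)}$. Hence
$$\Phi_t-\Phi_{t-1}\ge\sum_i\log_2\left(1+\frac{\pi^\circ(z_i)}{Q^{(t-1)}(z_i)}\right)\ge k .$$
Since $Q^{(0)}\ge A^{-H}$ and $Q^{(K)}\le K+1$,
$$Kk\le m\big(H\log_2A+\log_2(K+1)\big)\le\gamma Km .$$
So $k\le\gamma m$.

Given the past, the $m$ trials are i.i.d. Apply Lemma 1 to the events "a rollout $z$ is kept and $\pi^\circ(z)>Q(z)$", over the at most $|\Pi|^K$ possible sums $Q$. ∎

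Lemma 7 assumes nothing about $\nu_h$. This is why no completeness condition is needed.

### C.2 Errors add across steps

Let $\mathcal U$ be the set of regular hitting episodes with $\pi^\circ(z)\le Q_1(z)$.

**Lemma 8.** *If the conclusion of Lemma 7 holds for every $h$, then*
$$\mathbb P^\circ(\mathcal U)\ge\mathrm{Good}_{C,W}(\pi^\circ)-(H+2)\delta .$$

*Proof.* Under $\mathbb P^\circ$, define
$$Z_h=p(x_h)\prod_{k<h}\frac{\beta(a_k\mid s_k)}{\pi^\circ(a_k\mid x_k)} .$$
We have $\mathbb E[p(x_{h+1})\mid x_h,a_h]=p(x_h,a_h)$ and $\sum_a\beta(a\mid s)p(x,a)=p(x)$. So $Z_h$ is a nonnegative supermartingale starting at $p(x_1)$. By Ville's maximal inequality, $\max_hZ_h\le p(x_1)/\delta$ with probability at least $1-\delta$.

Discard the good episodes that violate this bound or are irregular. By Lemma 4(c), this removes probability at most $2\delta$. Every remaining episode satisfies, for every $h$,
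$$\frac{p(x_h)\pi^\circ(z_h)}{\beta(z_h)}=Z_h\,\frac{\pi^\circ(z)}{\beta(z)}\le\frac W\delta .$$

Suppose that a remaining episode lies outside $\mathcal U$. Take the largest $h\le H$ with $\pi^\circ(z_h)>Q_h(z_h)$. Then $z_h$ satisfies all hypotheses of Lemma 6. For $h=H$, the last hypothesis reads $1\le1$.

By Lemmas 6 and 7, the episodes assigned to a given $h$ have probability at most
$$\frac{4C(B+1)W}{\delta}\cdot2\gamma=\delta .$$
Sum over $h$. ∎

### C.3 Extracting a single policy

**Lemma 9.** *With probability at least $1-2\delta$, $\mathrm{Hit}(\hat\pi)\ge\mathbb P^\circ(\mathcal U)-6\delta$.*

*Proof.* Condition on the run up to and including $\mathrm{Screen}(\lambda_0)$. This fixes $\mathcal U$. Define
$$X_\pi(z)=\mathbf 1\{z\text{ hits and is accepted}\}\frac{\pi(z)}{q_1(z)},\qquad F(\pi)=\frac R{m_0}\sum_{i=1}^{m_0}\log\left(1+\frac{X_\pi(z_i)}R\right),$$
where the sum runs over all $m_0$ final rollouts. The output $\hat\pi$ maximizes $F$.

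*Upper bound.* Lemma 4(a) gives $\mathbb EX_\pi\le e^\delta\,\mathrm{Hit}(\pi)\le\mathrm{Hit}(\pi)+2\delta$. By independence,
$$\mathbb E\,e^{m_0F(\pi)/R}=(1+\mathbb EX_\pi/R)^{m_0}\le e^{m_0\mathbb EX_\pi/R}.$$
By Markov's inequality and a union bound, with probability at least $1-\delta$, every $\pi\in\Pi$ satisfies
$$F(\pi)\le\mathbb EX_\pi+\frac R{m_0}\log\frac{|\Pi|}\delta\le\mathrm{Hit}(\pi)+3\delta .$$

*Lower bound.* Let $X'=X_{\pi^\circ}\mathbf 1_{\mathcal U}$. Then $0\le X'\le K+1$ and $\mathbb EX'\le1$, so $\operatorname{Var}X'\le K+1$. Lemma 4(b) gives $\mathbb EX'\ge\mathbb P^\circ(\mathcal U)-\delta$. By Chebyshev's inequality, the sample mean of $X'$ is at least $\mathbb P^\circ(\mathcal U)-2\delta$ with probability at least $1-\delta$.

For $0\le t\le K+1$, we have $R\log(1+t/R)\ge t-t^2/(2R)\ge(1-\delta)t$. Hence $F(\pi^\circ)\ge\mathbb P^\circ(\mathcal U)-3\delta$.

Combine the two bounds with $F(\hat\pi)\ge F(\pi^\circ)$. ∎

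**Proof of Theorem 2.** Lemmas 2, 3, 7 and 9 fail with total probability at most
$$\delta+(H+2)\delta+H\delta+2\delta=(2H+5)\delta .$$
When none fails, Lemmas 8 and 9 give $\mathrm{Hit}(\hat\pi)\ge\mathrm{Good}_{C,W}(\pi^\circ)-(H+8)\delta$. The expected loss is at most $(3H+13)\delta\le\varepsilon$. ∎

**Proof of Corollary 1.** In a deterministic MDP, $p(x_{h+1})=p(x_h,a_h)$, and this is positive for every action that $\rho$ takes. Since $p(x_{H+1})=\mathbf 1\{g_{H+1}=0\}$, the policy $\rho$ hits almost surely. By (2), its episodes satisfy $p(x_1)\rho(z)=\beta(z)$.

Let $\pi\in\Pi$ have an episode law within total variation $\eta$ of that of $\rho$. For any two laws $\xi,\xi'$ within total variation $\eta$, we have $\xi\{\xi>2\xi'\}\le2\eta$, because $\xi-\xi'>\xi/2$ on this set.

Apply this to the two episode laws, to their $H$ state marginals and to their $H$ state-action marginals. Outside an event of $\pi$-probability $(4H+2)\eta$, all $2H+1$ ratios are at most $2$. Such an episode has positive probability under $\rho$, so it hits and is $(2C,2)$-good for $\pi$.

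Now apply Theorem 2. Under Assumption 2 we may take $\eta=0$. The return bound follows from (1). ∎

## Appendix D: Proof of Theorem 3

We again analyze the ideal run. Let
$$E_h=\{x:\hat\pi_h(x)\notin\operatorname{supp}\pi_\rho(\cdot\mid x)\}.$$

**One step.** If $y_i=1$, then rollout $i$ hits and has $\beta(z)P(z)>0$, by Lemma 4(a). Hence $\pi_\rho(a_i\mid x_i)=\rho(a_i\mid x_i)>0$. So $\pi_\rho$ is feasible in every minimization.

Suppose that the final sets satisfy $S(x_i)\not\subseteq\operatorname{supp}\pi_\rho(\cdot\mid x_i)$ for $k$ indices. Choosing $\pi_\rho$ in any round would have reduced $\sum_i|S(x_i)|$ by at least $k$, so every round reduced it by at least $k$. The sum starts at $Am$. Therefore $k\le Am/K\le\gamma m$.

When $y_i=1$, the final set $S(x_i)$ contains $a_i$, so it also contains $\hat\pi_h(x_i)$. Thus at most $\gamma m$ indices have both $y_i=1$ and $x_i\in E_h$. There are at most $|\Pi|^K$ possible sets $E_h$. By Lemma 1, with probability at least $1-\delta$,
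$$\lambda_h(x\in E_h,\ \text{the rollout hits and is accepted})\le2\gamma .\tag{3}$$

**All steps.** Assume that (3) holds for every $h$. Let $\pi'$ agree with $\hat\pi_h$ outside $E_h$, and take an action in $\operatorname{supp}\pi_\rho(\cdot\mid x)$ at each $x\in E_h$. Every episode with positive probability under $\pi'$ has positive probability under $\pi_\rho$. Hence $\mathrm{Hit}(\pi')=1$.

Let $\pi^{(h)}$ follow $\pi'$ through step $h$ and $\hat\pi$ afterwards. The policies $\pi^{(h)}$ and $\pi^{(h-1)}$ differ only when $x_h\in E_h$, so
$$\mathrm{Hit}(\pi^{(h)})-\mathrm{Hit}(\pi^{(h-1)})\le\mathbb P^{\pi^{(h)}}(x_h\in E_h,\ \text{hit}).$$

Every policy is $C$-covered, so irregular episodes contribute at most $\delta$ to the right side, by Lemma 4(c). Now compare the probability of a regular hitting suffix from step $h$ under $\pi^{(h)}$ with its probability under $\lambda_h$:

- the start contributes a factor at most $C(B+1)$;
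- the first action contributes a factor at most $A$;
- the dynamics contribute a factor at most $e^{\delta/2}\le2$, by Lemma 4(b).

Such a suffix is also accepted. By (3), the right side is therefore at most $\delta+4C(B+1)A\gamma=2\delta$.

Telescoping from $\pi^{(0)}=\hat\pi$ to $\pi^{(H)}=\pi'$ gives $\mathrm{Hit}(\hat\pi)\ge1-2H\delta$. Lemma 2, Lemma 3 and the $H$ instances of (3) fail with total probability at most $(2H+3)\delta$. Therefore
$$\mathbb E\,\mathrm{Hit}(\hat\pi)\ge1-(4H+3)\delta\ge1-\varepsilon.\qquad∎$$
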